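# Multi-server Secure Aggregation over Small Alphabets: Field Size and the Advantage of Nonlinear Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-server secure aggregation, $U$ servers with $V$ users each compute the sum of all inputs. No server may learn more, even with the help of $T$ users. Li et al. showed that for $T\le(U-1)(V-1)$ the optimal source key rate is $U+V+T-2$, using a random construction over a very large field. We ask how small the input alphabet can be, and how much extra key is needed when it is smaller still. Throughout, security is perfect, and each message and individual key has the size of one input.

For $T=1$ and a fixed alphabet size $p^h>2$, with $p$ prime, the largest number of servers for which a linear scheme attains the optimal rate is $V^{h(p-1)+o(1)}$. For $2\le T<V$, an explicit scheme attains it over every field of size at least $UV$, and size $(U-1)V-T+1$ is necessary even for nonlinear schemes.

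For one-bit inputs and $T=1$, linear keys are not optimal. With 13 extra source key bits, linear schemes support $O(V^{14})$ servers, whereas nonlinear schemes support $\exp(\Omega(\log^2V/\log\log V))$. When $V=\lceil13\log U\rceil$, linear schemes need $\Omega(\log U)$ extra bits and nonlinear schemes need only $O(\log\log U)$. The nonlinear keys come from matching vector families. Conversely, every scheme in this one-bit setting yields a locally decodable code.

## I. Introduction

Federated learning trains a model from updates computed on private data. Since these updates can expose the data, they are often combined by secure aggregation, which reveals only their sum [2].

The information-theoretic study of secure aggregation asks how much communication and key randomness perfect security requires. Optimal rates are known for a single server [3] and for relay hierarchies [4]. Li, Zhang, Wan, Sun, Ji and Caire [1] introduced a multi-server model, in which each server hears its own users and the broadcasts of the other servers. They proved that its optimal source key rate is $R=\min\{U+V+T-2,\,UV-1\}$. Heterogeneous security requirements in this model were studied in [5].

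The rate region does not say on which alphabets it can be attained. The construction in [1] takes a field with more than $R\binom{UV}{R}$ elements, and explicit codes are left open there. Explicit small-field schemes have been obtained for a different, single-server model [6]. We know of no earlier study of the least alphabet size in the multi-server model, or of whether linear keys are optimal in it at a fixed input length.

Both questions turn on a feature of this model. A server sees its own users' messages together with all the masked group sums, so the $U-1$ key symbols that hide those sums cannot be reused. The remaining $V+T-1$ symbols must serve all $U$ groups, however large $U$ is. We show that a small alphabet limits how many groups can share them, and that nonlinear keys can relax this limit.

### A. Summary of Contributions

- For one colluding user and linear schemes, we determine the exponent of $V$ in the largest number of servers, for every fixed alphabet and every fixed amount of extra key. It depends strongly on the characteristic.
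- For one colluding user and one-bit inputs, we construct nonlinear schemes whose extra key can be exponentially smaller than that of any linear scheme. We also show that every scheme in this setting gives a locally decodable code.
- For $2\le T<V$, we determine the least alphabet size at the optimal rate up to a factor $1+o(1)$ as $U\to\infty$. For larger $T$ we relate the problem to maximally recoverable codes, which gives explicit optimal schemes for all parameters.

Several tools are borrowed. Matching vector families modulo composites are due to Grolmusz [7], and underlie the codes of [8], [9]. They were used to separate linear from nonlinear conditional disclosure of secrets in [10]. Families built from Euclidean distances appear in [9], and taking the top bit of a code modulo a power of two is familiar from [11]. Our converse bounds use the polynomial method, as in [9], [12], and Rao's bound [13]. The scheme for $T<V$ is a variant of the Tamo–Barg construction [14]. The main new step is to turn matching vectors into jointly uniform key *bits*, with exact security, generated from a uniform bit string.

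*Notation.* We write $[n]=\{1,\dots,n\}$. Logarithms are to base 2, and $\mathrm e$ is Euler's number. For a field $\mathbb F$, the subspace of $\mathbb F^V$ whose entries sum to zero is $\mathbb F^V_0$.

## II. Problem Formulation

There are $U\ge3$ servers, and server $u$ has users $(u,1),\dots,(u,V)$, where $V\ge2$. The inputs $W_{u,v}$ are independent and uniform on $\mathbb F_q^L$. We identify this additive group with the field $\mathbb F$ of size
$$Q=q^L=p^h,\qquad p\text{ prime},$$
and call $Q$ the *alphabet size*.

A dealer draws a uniform source key $Z_\Sigma\in\mathbb F^\ell$, independent of the inputs. User $(u,v)$ receives a key $Z_{u,v}\in\mathbb F$, which is a function of $Z_\Sigma$. It sends server $u$ a message $X_{u,v}\in\mathbb F$, which is a function of $(W_{u,v},Z_{u,v})$. Server $u$ broadcasts $Y_u\in\mathbb F$, a function of $(X_{u,v})_{v\in[V]}$. Thus the communication and individual key rates all equal their optimal value 1.

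Write $W$ for all the inputs, $W_\Sigma$ for their sum, and $O_k=((X_{k,v})_{v\in[V]},(Y_u)_{u\ne k})$ for the observation of server $k$. For every $k$ and every set $\mathcal T$ of at most $T$ users, we require
$$\text{[Correctness]}\qquad H(W_\Sigma\mid O_k)=0,\tag{1}$$
$$\text{[Security]}\qquad I(O_k;W\mid W_\Sigma,W_{\mathcal T},Z_{\mathcal T})=0.\tag{2}$$
Since keys and inputs are independent, (2) holds exactly when the law of $(O_k,Z_{\mathcal T})$ given $W=w$ depends only on $(w_\Sigma,w_{\mathcal T})$.

We assume $T\le(U-1)(V-1)$. For larger $T$, uniform zero-sum keys are optimal over every alphabet. By [1],
$$\ell=U+V+T-2+\Delta$$
for an integer $\Delta\ge0$, which we call the *excess*. A scheme is *optimal* if $\Delta=0$.

A scheme is *linear* if its key maps and user encoders are $\mathbb F_p$-linear. This includes all vector linear schemes over $\mathbb F_q$. It is *scalar linear* if these maps are $\mathbb F$-linear.

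## III. Main Results

**Theorem 1 (One colluder, linear keys).** *Let $T=1$ and $d=(\Delta+1)h(p-1)$. A linear scheme with excess $\Delta$ exists only if*
$$U\le\Big(\mathrm e\Big(2+\frac V{\Delta+1}\Big)\Big)^d.\tag{3}$$
*There is an absolute constant $c_0>0$ such that, for $d\ge2$, a scalar linear scheme with excess $\Delta$ exists whenever*
$$U\le\Big(\frac{c_0V}{d^3\log V}\Big)^d.\tag{4}$$

For fixed $Q$ and $\Delta$ with $d\ge2$, the largest number of servers is therefore $V^{d+o(1)}$. At the optimal rate the exponent is 16 over $\mathbb F_{17}$, but only 4 over $\mathbb F_{16}$. The case $d=1$ means $Q=2$ and $\Delta=0$, and then no scheme exists for $U\ge4$ (Example 3).

**Corollary 1.** *Let $T=1$, and let $U,V\to\infty$ with $\kappa=\log U/\log V\to\infty$ and $\log U=V^{o(1)}$. The least alphabet size of an optimal linear scheme is $(1+o(1))\kappa$. In characteristic two it is $2^{(1+o(1))\kappa}$. For $Q=2$, the least excess of a linear scheme is $(1+o(1))\kappa$.*

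*Proof.* By (3), $d\ge(1-o(1))\kappa$. For fixed $\varepsilon\in(0,1)$, condition (4) eventually holds for all $d\in[(1+\varepsilon)\kappa,2\kappa]$. For the first claim, use $h(p-1)\le Q-1$, with equality for prime $Q$, and the prime number theorem. For the other two, $d=h$ and $d=\Delta+1$ respectively. ∎

A *matching vector family* of size $U$ in $\mathbb Z_m^n$ consists of vectors $x_u,f_u$, $u\in[U]$, such that $\langle x_u,f_k\rangle=0$ exactly when $u=k$. A code is *perfectly smooth with $s$ queries* if each message symbol can be recovered from $s$ random codeword positions, each of which is uniformly distributed. This is a strong form of local decodability [15].

**Theorem 2 (One colluder, nonlinear keys).** *Let $Q=2$ and $T=1$. There are absolute constants $C,c_1>0$ such that the following hold.*

*(a) If both $\mathbb Z_6^n$ and $\mathbb Z_{10}^n$ contain matching vector families of size $U$, and $V\ge Cn\log U$, then a scheme with excess 13 exists. In particular, one exists for all large $V$ and all*
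$$U\le\exp\big(c_1\log^2V/\log\log V\big).$$

*(b) For all large $U$ and all $V\ge13\log U$, there is an explicit scheme with excess at most $6\log\log U+2$.*

*(c) Every scheme with excess $\Delta$ yields a perfectly smooth linear code over $\mathbb F_3$ with $U$ message symbols, length $2^{V+\Delta}$ and $2^{\Delta+1}$ queries.*

By (3), linear schemes with excess 13 support only $O(V^{14})$ servers. When $V=O(\log U)$, (3) forces $\Delta=\Omega(\log U)$, so part (b) is an exponential improvement in the excess. These gains concern the key length at a fixed input length, and leave the asymptotic rate unchanged.

Part (c) explains why matching vectors appear. Any schemes with constant excess and superpolynomially many servers give constant-query locally decodable codes of length $2^{U^{o(1)}}$.

For the last theorem, an $\mathrm{MR}(U,V,r)$ code is an $r$-dimensional linear code of $U\times V$ arrays with zero row sums, in which any $r$ positions that contain no full row form an information set. These are the maximally recoverable codes with one local parity per group [16].

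**Theorem 3 (Several colluders).**

*(a) Let $2\le T<V$. An explicit optimal scalar linear scheme exists whenever $Q\ge UV$. Every scheme, linear or not, satisfies*
$$Q^{\Delta+2}\ge1+(Q-1)\big((U-1)V-T+2\big).\tag{5}$$
*In particular, an optimal scheme needs $Q\ge(U-1)V-T+1$.*

*(b) Let $1\le T\le(U-1)(V-1)$. An $\mathrm{MR}(U,V,V-1+T)$ code over $\mathbb F$ gives an optimal scalar linear scheme. Any such scheme gives an $\mathrm{MR}(U-1,V,T)$ code over $\mathbb F$.*

Thus the second colluder can cost much more than the first. For $Q=2$, $T=2$ and $V\ge3$, (5) gives $\Delta\ge\log((U-1)V+1)-2$.

Martínez-Peñas and Kschischang [17] construct explicit $\mathrm{MR}(U,V,r)$ codes, for every $r\le U(V-1)$, over the field of size $q_0^{V-1}$, where $q_0\ge\max\{U+1,V\}$ is any prime power. Part (b) therefore supplies the explicit schemes requested in [1]. The case $T=0$ is settled after Lemma 1.

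## IV. Achievability Proofs of Theorems 1–3

We first set aside the randomness that hides the group sums. Two examples then precede the general constructions.

Call a set of users *$k$-admissible* if it has at most $T$ members, contains no user of server $k$, and does not contain all the users of any server.

A *key array with excess $\Delta$* is a family of $\mathbb F$-valued functions $A_{u,v}$ of a seed that is uniform on $Q^{V-1+T+\Delta}$ points, with two properties:

1. Each row $A_u=(A_{u,v})_{v\in[V]}$ sums to zero.
2. For each $k$ and each $k$-admissible $\mathcal T$, the vector $((A_{k,v})_{v<V},A_{\mathcal T})$ is uniform.

**Lemma 1.** *A key array with excess $\Delta$ gives a scheme with excess $\Delta$. The construction preserves linearity and scalar linearity.*

*Proof.* Draw $(S_1,\dots,S_U)$ uniformly from $\mathbb F^U_0$, using $U-1$ further symbols. Set
$$Z_{u,v}=A_{u,v}+\mathbf 1[v=V]\,S_u,\qquad X_{u,v}=W_{u,v}+Z_{u,v},\qquad Y_u=\sum_vX_{u,v}.$$
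Then $\sum_uY_u=W_\Sigma$, which gives (1).

Fix $k$, a colluding set $\mathcal T$ and an input $w$. Form a $k$-admissible set $\mathcal T'$ by deleting from $\mathcal T$ the users of server $k$, and one user from each other group contained in $\mathcal T$. By property 2,
$$\big((Y_u)_{u\ne k},\,(X_{k,v})_{v<V},\,Z_{\mathcal T'}\big)$$
is uniform given $W=w$. Together with $(w_\Sigma,w_{\mathcal T})$, this vector determines the rest of $(O_k,Z_{\mathcal T})$. Indeed, $X_{k,V}$ follows from $w_\Sigma$, a deleted key in group $k$ equals $X_{k,v}-w_{k,v}$, and a deleted key in group $u\ne k$ follows from $Y_u$. This proves (2). ∎

For $T=0$, let all rows equal one uniform element of $\mathbb F_0^V$. This gives an optimal scheme over every alphabet.

### A. Achievability Proof of Example 1

**Example 1.** Let $(U,V,T)=(3,3,2)$ and $Q=11$. Take a uniform seed $(N_1,\dots,N_4)$, the nine distinct points $\alpha_{u,v}=3u+v$, and $(c_1,c_2,c_3)=(1,-2,1)$. Put
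$$A_{u,v}=c_v\big(N_1+N_2\alpha_{u,v}+u(N_3+N_4\alpha_{u,v})\big).$$
Each row sum is a second difference of an affine function, so it is zero.

If two entries of row $k$ vanish, then $(N_1,N_2)=-k(N_3,N_4)$, and so $A_{u,v}=c_v(u-k)(N_3+N_4\alpha_{u,v})$. If two entries outside row $k$ also vanish, the seed is zero. These four entries are therefore uniform, and Lemma 1 gives an optimal scheme with six source key symbols.

The coefficients need care. The keys listed for these parameters in [1, Example 2] satisfy $Z_{1,1}+2Z_{3,2}+Z_{3,3}=0$, so server 3 and user $(1,1)$ learn $2W_{3,2}+W_{3,3}$. This does not affect the rate region of [1].

### B. Achievability Proof of Example 2

All our nonlinear schemes are built from the following object. An *$s$-selector* on a finite set $\Omega$ consists of functions $b_1,\dots,b_U:\Omega\to\{\pm1\}$ and, for each $k$, a partition of $\Omega$ into *$k$-cells* of size $s$. On every $k$-cell, $b_k$ is constant and each $b_u$ with $u\ne k$ sums to zero.

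**Example 2.** Index $U=n^7$ servers by $u\in[n]^7$, and let $\Omega=\mathbb Z_8^{7\times n}$. Define
$$y_u(\omega)=\sum_{j=1}^7\sum_{i\ne u_j}\omega_{j,i}\in\mathbb Z_8 .$$
Let $b_u=+1$ if $y_u\in\{0,1,2,3\}$, and $b_u=-1$ otherwise. Let $f_k$ be the indicator of the positions $(j,k_j)$, and take the cosets of $\mathbb Z_8f_k$ as $k$-cells.

Adding $f_k$ to $\omega$ increases $y_u$ by the Hamming distance between $u$ and $k$. Hence $b_k$ is constant on each $k$-cell. For $u\ne k$, the value $y_u$ is uniform on a coset of a nonzero subgroup of $\mathbb Z_8$. That subgroup contains 4, and adding 4 flips $b_u$. So this is an 8-selector.

Lemma 3 below turns it into a one-bit scheme with $V=84n$ and excess 5. It has $\Omega(V^7)$ servers, while (3) allows a linear scheme only $O(V^6)$.

### C. General Achievability Proof of Theorem 1

In this subsection and the next, $T=1$. Consider functions $a_1,\dots,a_U$ of a uniform seed in $\mathbb F^{r+\delta}$, each uniformly distributed on $\mathbb F^r$. A nonzero linear form $\lambda$ on $\mathbb F^r$ is *safe for $u$* if $\lambda(a_u)$ is independent of $a_k$ for each $k\ne u$.

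We call the functions an *$(r,\delta)$-core* if, for each $u$, the safe forms span the dual of $\mathbb F^r$, and some three of them, not necessarily distinct, sum to zero.

**Lemma 2.** *An $(r,\delta)$-core gives a key array with excess $\delta-1$ for every $V\ge2r+3$. The array is $\mathbb F$-linear if the core is.*

*Proof.* For each $u$, list $V$ safe forms that span the dual and sum to zero. To do so, take a basis of safe forms and its negative, add a zero-sum triple if $V$ is odd, and fill the list with pairs $\lambda,-\lambda$.

The list defines an injective linear map $\Lambda_u:\mathbb F^r\to\mathbb F_0^V$. Let $\Lambda'_u$ be a linear isomorphism from $\mathbb F^{V-1-r}$ onto a complement of its image in $\mathbb F_0^V$. Draw one independent uniform $N\in\mathbb F^{V-1-r}$, common to all rows, and set
$$A_u=\Lambda_ua_u+\Lambda_u'N.$$
Row $k$ is uniform on $\mathbb F_0^V$ and is a function of $(a_k,N)$. Given $(a_k,N)$, an entry of row $u\ne k$ is a safe form in $a_u$ plus a constant, so it is uniform. The seed has $V-1+\delta$ symbols. ∎

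Now let $d\ge2$, and let $\mathbb E$ be the extension of $\mathbb F$ of degree $\Delta+1$. Then $|\mathbb E|>2$. Given nonzero vectors $f_1,\dots,f_U\in\mathbb E^D$, call $x$ *private to $u$* if $\langle x,f_k\rangle=0$ holds exactly for $k=u$.

*Step 1: spanning sets of private vectors give a core.* Suppose that, for every $u$, the vectors private to $u$ span $f_u^\perp$. For a uniform $\omega\in\mathbb E^D$, let $a_u$ be its class modulo $\mathbb Ef_u$.

The $\mathbb F$-linear forms in $a_u$ are $\mathrm{Tr}_{\mathbb E/\mathbb F}\langle x,\omega\rangle$ with $x\in f_u^\perp$. If $x$ is private to $u$, this form is uniform on every coset of $\mathbb Ef_k$ with $k\ne u$, so it is safe. Private vectors are closed under multiplication by nonzero elements of $\mathbb E$. They therefore span $f_u^\perp$ over $\mathbb F$, and they include the triple $x,\theta x,-(1+\theta)x$ for any $\theta\notin\{0,-1\}$. We obtain a linear core with
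$$r=(\Delta+1)(D-1),\qquad\delta=\Delta+1.$$

*Step 2: choice of the $f_k$.* Let $n$ exceed a large absolute constant, and suppose $U\le n^d/(8d)$. Put $B=4d\lceil\log n\rceil$ and $D=Bdn$, and index coordinates by $[B]\times[d]\times[n]$. We call the first index the *block*.

Give each server $k$ independent uniform labels $t_k(i,j)\in[n]$, for $i\in[B]$ and $j\in[d]$. Let $f_k$ be the indicator of the coordinates $(i,j,t_k(i,j))$. For a coordinate $z$, let $\mathcal K_z=\{k:f_k(z)=1\}$.

A block $i$ not containing $z$ is *good for $(u,z)$* if every $k\ne u$ differs from $u$ in at least one label of block $i$, and every $k\in\mathcal K_z\setminus\{u\}$ differs in at least two. We claim that for some choice of labels, every pair $(u,z)$ has a good block.

Let $\mu=n^{d-1}/(8d)$. Then $\mu\ge dn/32$, and $|\mathcal K_z|$ has mean at most $\mu$. The Chernoff bound gives $\Pr[|\mathcal K_z|>2\mu]\le\mathrm e^{-\mu/3}$. Condition on the labels in the block of $z$, and suppose $|\mathcal K_z|\le2\mu$. The other blocks fail to be good independently, each with probability at most
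$$Un^{-d}+2\mu\,d\,n^{-(d-1)}\le\frac1{8d}+\frac14<\frac12 .$$
Since $D\le4(dn)^2$, $2UD\le n^{3d}$ and $2^B\ge n^{4d}$, the total failure probability is at most
$$D\mathrm e^{-\mu/3}+UD\,2^{-(B-1)}\le4(dn)^2\mathrm e^{-dn/96}+n^{-d}<1.$$
This proves the claim. Fix such labels.

*Step 3: the private vectors span.* Let $\beta_1,\dots,\beta_d$ list a basis of $\mathbb E$ over $\mathbb F_p$, with each element repeated $p-1$ times. No nonempty subsequence sums to zero, and no subsequence of length at least two sums to $\beta_1$.

Let $x_{u,i}$ have entry $\beta_j$ at each coordinate $(i,j,t)$ with $t\ne t_u(i,j)$, and zero elsewhere. Then
$$\langle x_{u,i},f_k\rangle=\sum_{j:\ t_k(i,j)\ne t_u(i,j)}\beta_j .$$
Suppose $f_u(z)=0$ and block $i$ is good for $(u,z)$. Then both $x_{u,i}$ and $x_{u,i}-\beta_1e_z$ are private to $u$, where $e_z$ is the unit vector. So the span of the private vectors contains all $Bd(n-1)$ such vectors $e_z$.

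Let $\mathbf 1_{i,j}$ be the indicator of $\{(i,j)\}\times[n]$. Each of the $Bd-1$ nonzero vectors $\mathbf 1_{i,j}-\mathbf 1_{1,1}$ is orthogonal to every $f_k$. Adding it to a private vector gives a private vector, so it also lies in the span. We have found $D-1$ independent vectors, and the span is therefore $f_u^\perp$.

*Step 4: parameters.* Lemmas 1 and 2 give a scalar linear scheme with excess $\Delta$ whenever $V\ge9d^3n\lceil\log n\rceil$. Take $n=\lfloor V/(18d^3\log V)\rfloor$. If $c_0$ is small enough, (4) and $U\ge3$ imply that $n$ is large enough and that $U\le(n/4)^d\le n^d/(8d)$. ∎

### D. General Achievability Proof of Theorem 2

A selector provides one bit for each group that is hidden from every other group. The next lemma uses two copies to produce a whole basis of such bits.

**Lemma 3.** *A $2^j$-selector on $2^c$ points gives a one-bit scheme with excess $2j-1$ for every $V\ge4c$.*

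*Proof.* Each $b_u$ sums to zero on $\Omega$, because it does so on every $k$-cell for $k\ne u$. We can therefore number the $u$-cells by $\mathbb F_2^{c-j}$ so that the first bit encodes $b_u$. Let $\nu_u(\omega)$ be the number of the $u$-cell containing $\omega$. For independent uniform $\omega,\omega'\in\Omega$, put
$$a_u=\Big(\nu_{u,1}(\omega),\ \nu_{u,1}(\omega'),\ \big(\nu_{u,i}(\omega)+\nu_{u,1}(\omega')\big)_{i\ge2},\ \big(\nu_{u,i}(\omega')+\nu_{u,1}(\omega)\big)_{i\ge2}\Big).$$
This is an invertible function of $(\nu_u(\omega),\nu_u(\omega'))$, so it is uniform.

Given $a_k$, the pair $(\omega,\omega')$ is uniform on a product of two $k$-cells. Each coordinate of $a_u$ is the bit $\nu_{u,1}$ of one copy plus a function of the other copy. So is the sum of the first two coordinates. For $u\ne k$, all of these are therefore uniform given $a_k$. Hence we have a $(2(c-j),2j)$-core, and Lemmas 1 and 2 apply. ∎

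*1) Proof of part (b).* Put $B=\lceil\log U\rceil$, $a=\lceil\log U/\log B\rceil$, $j=\lceil3\log B\rceil$ and $m=2^j$. Choose distinct points $z_u\in\{0,\dots,B-1\}^a$, and define vectors in $\Omega=\mathbb Z_m^{a+2}$ by
$$x_u=(\|z_u\|^2,\,-2z_u,\,1),\qquad f_k=(1,\,z_k,\,\|z_k\|^2).$$
Then $\langle x_u,f_k\rangle=\|z_u-z_k\|^2<B^3\le m$, so this is a matching vector family.

Let $b_u(\omega)=+1$ exactly when $\langle x_u,\omega\rangle\in\{0,\dots,m/2-1\}$, and take the cosets of $\mathbb Z_mf_k$ as $k$-cells. Every nonzero subgroup of $\mathbb Z_m$ contains $m/2$. As in Example 2, we get an $m$-selector on $2^c$ points, where $c=j(a+2)=(3+o(1))\log U$. For large $U$ we have $4c\le13\log U$ and $2j-1\le6\log\log U+2$, so Lemma 3 finishes the proof. ∎

To make the cells bounded, we use moduli with two prime factors. This creates two difficulties. A sign cannot sum to zero on a coset of odd size, and the number of seeds is no longer a power of two. The next two lemmas remove them in turn.

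**Lemma 4.** *Let $m\in\{6,10\}$, and suppose $\mathbb Z_m^n$ contains a matching vector family of size $U$. Then there is a $2m$-selector on a set $\Omega_m$ of size $2^{O(n\log U)}$, and every prime factor of $|\Omega_m|$ divides $m$.*

*Proof.* Append a coordinate 0 to each $x_u$ and a coordinate 1 to each $f_u$, so that $f_u$ has order $m$. We still write $n$ for the dimension.

Let $\phi:\mathbb Z_{m/2}\to\{0,\pm1\}$ vanish only at 0 and take the values $+1$ and $-1$ equally often. Define $\psi(y)=(-1)^y\phi(y\bmod m/2)$ on $\mathbb Z_m$. It sums to zero on every coset of the subgroups of order 2 and $m/2$. Hence
$$\sum_{t\in\mathbb Z_m}\psi(y+ta)=0\qquad\text{for all }y\text{ and all }a\ne0.\tag{6}$$

*Repeated trials.* We treat the value 0 as a failed trial. Let $N=\lceil\log U\rceil$ and $M=4nN$. Given offsets $g_{u,j}\in\mathbb Z_m$ and $\rho=(\rho_1,\dots,\rho_N)\in(\mathbb Z_m^n)^N$, put
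$$\eta_{u,j}(\rho)=\psi\big(\langle x_u,\rho_j\rangle+g_{u,j}\big).$$
Call $u$ *undecided* at $\rho$ if $\eta_{u,j}(\rho)=0$ for all $j\in[N]$.

We can fix the offsets so that fewer than $M$ servers are undecided at *every* $\rho$. To see this, choose the offsets independently and uniformly. For fixed $\rho$, the servers are undecided independently, each with probability $(m/2)^{-N}\le1/U$. At least $M$ are undecided with probability at most $\binom UMU^{-M}\le1/M!\le2^{-M}$. There are only $m^{nN}<2^M$ values of $\rho$, so a union bound applies.

*The signs.* Let $\Omega_m=(\mathbb Z_m^n)^N\times\{\pm1\}^{N+M}$, with points $(\rho,\sigma)$. Define an index $J_u(\rho)$ and the sign $b_u$ as follows.

- If $u$ is not undecided, let $J_u$ be the least $j$ with $\eta_{u,j}\ne0$, and set $b_u=\sigma_{J_u}\eta_{u,J_u}$.
- If $u$ is the $i$-th undecided server in increasing order, set $J_u=N+i$ and $b_u=\sigma_{J_u}$.

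*The cells.* Fix $k$ and $(\rho,\sigma)$, and write $j=J_k(\rho)$. Let $\bar\sigma$ be $\sigma$ with every sign except $\sigma_j$ flipped.

Suppose first that $j\le N$. The $k$-cell consists of the $2m$ points obtained by replacing $\rho_j$ with $\rho_j+tf_k$, for $t\in\mathbb Z_m$, and using either $\sigma$ or $\bar\sigma$. Since $\langle x_k,f_k\rangle=0$, both $J_k$ and $b_k$ are constant on it. In particular, each of its points generates the same cell.

Let $u\ne k$. For each $t$ at which $J_u\ne j$, the values of $b_u$ at $\sigma$ and $\bar\sigma$ cancel. If $\eta_{u,i}\ne0$ for some $i<j$, this covers every $t$. Otherwise $J_u=j$ holds exactly when $\eta_{u,j}\ne0$. In that case the sum of $b_u$ over the cell is
$$2\sigma_j\sum_{t\in\mathbb Z_m}\psi\big(\langle x_u,\rho_j\rangle+g_{u,j}+t\langle x_u,f_k\rangle\big),$$
which is zero by (6).

Suppose next that $j>N$. Take the pair $\{(\rho,\sigma),(\rho,\bar\sigma)\}$ as the $k$-cell. No other server has index $j$ at $\rho$, so $b_k$ is constant on the pair and every other $b_u$ flips.

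These partitions show that each $b_k$ takes each value on $|\Omega_m|/2$ points, and this number is divisible by $2m$. The number of two-point $k$-cells with a given value of $b_k$ is therefore divisible by $m$. Merging them in groups of $m$ gives a $2m$-selector. ∎

**Lemma 5.** *Suppose there are a 12-selector on $P$ points and a 20-selector on $P'$ points, for the same $U$, and $\gcd(P,P')$ is a power of two. Then there is a 128-selector on $2^c$ points, where $c=\lceil\log(4PP')\rceil$.*

*Proof.* The congruence $aP\equiv2^c\pmod{P'}$ is solvable, and its solutions recur with period at most $P'$. Since $PP'\le2^c/4$, there are positive integers $a,a'$ with
$$aP+a'P'=2^c,\qquad\tfrac12\,2^c\le aP\le\tfrac34\,2^c .$$
Take the disjoint union of $a$ copies of the first selector and $a'$ copies of the second.

Fix $k$ and a value of $b_k$. There are $G=aP/24$ cells of size 12 and $G'=a'P'/40$ cells of size 20 with this value. Our choice of $a$ gives $5/3\le G/G'\le5$. Also $3G+5G'=2^{c-3}\equiv0\pmod{32}$, and multiplying by 11 gives $G\equiv9G'\pmod{32}$. Hence
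$$n_1=\frac{G-G'}8,\qquad n_2=\frac{9G'-G}{32}$$
are nonnegative integers. They satisfy $9n_1+4n_2=G$ and $n_1+4n_2=G'$.

Merge the cells into $n_1$ groups of size $9\cdot12+20=128$ and $n_2$ groups of size $4\cdot12+4\cdot20=128$. Merging cells with the same value of $b_k$ preserves the selector conditions. ∎

*2) Proof of part (a).* Apply Lemma 4 with $m=6$ and $m=10$, and then Lemma 5. This gives a $2^7$-selector on $2^c$ points with $c=O(n\log U)$. Lemma 3 gives excess 13 for all $V\ge4c$.

Grolmusz [7] proved that, for each fixed $m$ with at least two distinct prime factors, there are $\exp(\Omega(\log^2n/\log\log n))$ subsets of $[n]$ whose sizes are divisible by $m$ and whose pairwise intersections have sizes not divisible by $m$. Their indicator vectors form a matching vector family. Taking $n=\lfloor\sqrt V\rfloor$ proves the second assertion. ∎

### E. General Achievability Proof of Theorem 3

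*1) Proof of part (a).* Choose $UV$ distinct points $\alpha_{u,v}\in\mathbb F$ and $U$ distinct elements $\gamma_u\in\mathbb F$. The seed is a uniform pair of polynomials $(f,g)$ with $\deg f<V-1$ and $\deg g<T$. Set
$$A_{u,v}=\frac{f(\alpha_{u,v})+\gamma_ug(\alpha_{u,v})}{\prod_{v'\ne v}(\alpha_{u,v}-\alpha_{u,v'})}.$$
By Lagrange interpolation, the sum of row $u$ is the coefficient of $x^{V-1}$ in $f+\gamma_ug$. This is zero because $T\le V-1$.

Let $\mathcal T$ be $k$-admissible. By enlarging it, we may assume $|\mathcal T|=T$. If $A_{k,v}=0$ for all $v<V$, then $f=-\gamma_kg$. If also $A_{\mathcal T}=0$, then $(\gamma_u-\gamma_k)g(\alpha_{u,v})=0$ for every $(u,v)\in\mathcal T$. So $g$ has $T$ roots, and $g=f=0$.

The map from the seed to $((A_{k,v})_{v<V},A_{\mathcal T})$ is thus an injective linear map between spaces of dimension $V-1+T$. Its output is uniform, and Lemma 1 applies. ∎

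*2) Proof of part (b).* Every $k$-admissible set extends to one of size $T$, because $T\le(U-1)(V-1)$. Together with $V-1$ positions of row $k$, that set is an information set of an $\mathrm{MR}(U,V,V-1+T)$ code. A uniform codeword is therefore a key array with excess zero. ∎

## V. Converse Proofs of Theorems 1–3

Lemma 6 below shows that every scheme gives a key array with the same excess. We first illustrate its use.

### A. Converse Proof of Example 3

**Example 3.** Let $Q=2$, $T=1$ and $U\ge4$. We show that no optimal scheme exists.

The seed of its array would take $2^V$ values, and would be determined by any row together with any entry outside that row. Each value of row $k$ then comes from exactly two seeds. Let $\pi_k$ exchange them. It fixes row $k$ and flips every other entry.

The composition $\pi_1\pi_2\pi_3$ flips each entry of rows 1 and 2 twice, so it fixes the seed. But it flips each entry of row 4 three times, a contradiction.

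### B. General Converse Proofs

**Lemma 6.** *Every scheme with excess $\Delta$ gives a key array with excess $\Delta$. The array is $\mathbb F_p$-linear if the scheme is linear, and $\mathbb F$-linear if the scheme is scalar linear.*

*Proof.* We first reduce to additive masking. Index the users by $i$. By (1), there is a function $\Phi$ with $\Phi(X)=W_\Sigma$ for all inputs and source keys.

For a fixed source key $z$, the map $W_i\mapsto X_i$ is injective, since otherwise two inputs with different sums would give the same messages. It is therefore a permutation of $\mathbb F$. Call its inverse $g_{i,z}$. Then
$$\sum_ig_{i,z}(x_i)=\Phi(x)\qquad\text{for all }x\in\mathbb F^{UV}\text{ and all }z.$$
Compare $z$ with the source key 0, and vary one $x_i$ at a time. This shows that $g_{i,0}-g_{i,z}$ is a constant $Z'_i$, and that $\sum_iZ_i'=0$. The constant $Z'_i$ is a function of $Z_i$, and
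$$X_i':=g_{i,0}(X_i)=W_i+Z_i'.$$
If the scheme is linear over either field, so is $z\mapsto Z_i'$.

Moreover, $Y_u$ determines $\sum_vX'_{u,v}$. Otherwise, with $z=0$, we could change the inputs of group $u$ and their sum without changing the observation of any other server. Security is preserved when observations and colluders' keys are replaced by functions of them. We may therefore assume
$$X_i=W_i+Z_i,\qquad Y_u=\sum_vX_{u,v},\qquad\sum_iZ_i=0 .$$

Put $S_u=\sum_vZ_{u,v}$. Fix $k$ and a $k$-admissible set $\mathcal T$, and let $N=((S_u)_{u\ne k},(Z_{k,v})_{v<V})$. Given $W=w$, server $k$ sees $N+\lambda(w)$, where
$$\lambda(w)=\Big(\big(\textstyle\sum_vw_{u,v}\big)_{u\ne k},\ (w_{k,v})_{v<V}\Big).$$
The map $\lambda$ sends $\{w:w_\Sigma=0,\ w_{\mathcal T}=0\}$ onto $\mathbb F^{U+V-2}$. This is because each group has a user outside $\mathcal T$, and $w_{k,V}$ can absorb the total. By (2), the law of $(N,Z_{\mathcal T})$ is invariant under all translations of $N$. So $N$ is uniform and independent of $Z_{\mathcal T}$.

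Next take $i\in\mathcal T$, and let the server of user $i$ collude with $\mathcal T\setminus\{i\}$. Apply (2) to the inputs with $w_i=a$, $w_{k,1}=-a$ and all other entries zero. The law of $(Z_i+a,Z_{\mathcal T\setminus\{i\}})$ does not depend on $a$. As this holds for every $i\in\mathcal T$, the vector $Z_{\mathcal T}$ is uniform. Hence $(N,Z_{\mathcal T})$ is uniform.

Finally, restrict the source key to the set where all the $S_u$ vanish. This set has $Q^{\ell-(U-1)}=Q^{V-1+T+\Delta}$ elements, and it is a subspace in the linear cases. On it, $A_{u,v}=Z_{u,v}$ is a key array. ∎

*1) Proof of (3).* The seed space $\Omega$ of the array has dimension $D=h(V+\Delta)$ over $\mathbb F_p$. Row $k$ is uniform on $\mathbb F_0^V$, so its kernel $K_k$ has dimension $h(\Delta+1)$.

Let $x_u=\mathrm{Tr}_{\mathbb F/\mathbb F_p}\circ A_{u,1}$, an element of the dual space $\Omega^*$. It vanishes on $K_u$. For $k\ne u$ it is uniform on $K_k$, so it does not vanish there. Choose a basis $\mathcal B_k$ of $K_k$, and define a polynomial on $\Omega^*$ by
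$$P_k(x)=\prod_{\omega\in\mathcal B_k}\big(1-x(\omega)^{p-1}\big).$$
Then $\deg P_k\le d$ and $P_k(x_u)=\mathbf 1[k=u]$. The $P_k$ are therefore linearly independent, and
$$U\le\binom{D+d}d\le\Big(\mathrm e\Big(1+\frac Dd\Big)\Big)^d.$$
Since $D/d\le(V+\Delta)/(\Delta+1)\le1+V/(\Delta+1)$, this gives (3). ∎

*2) Proof of Theorem 2(c).* The array has a seed set $\Omega$ of size $2^{V+\Delta}$. Encode $\xi\in\mathbb F_3^U$ by
$$\mathcal C(\omega)=\sum_u\xi_u(-1)^{A_{u,1}(\omega)},\qquad\omega\in\Omega.$$
The level sets of row $k$ partition $\Omega$ into sets of size $2^{\Delta+1}$. On each of them, $A_{k,1}$ is constant and $A_{u,1}$ is uniform for $u\ne k$. The sum of $\mathcal C$ over a level set is thus $\pm2^{\Delta+1}\xi_k$ with a known sign, and this determines $\xi_k$ in $\mathbb F_3$. The decoder reads a uniformly chosen level set in random order, so each query is uniform. ∎

*3) Proof of (5).* Since $T<V$, any $T$ positions outside row 1 are 1-admissible. Fix the values of row 1 and of $T-2$ entries outside it. Exactly $Q^{\Delta+2}$ seeds remain. On them, the other $(U-1)V-T+2$ entries are uniform and pairwise independent.

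Apply each of the $Q-1$ nontrivial additive characters of $\mathbb F$ to each of these entries. The resulting functions, together with the constant function, are nonzero and pairwise orthogonal. They lie in a complex space of dimension $Q^{\Delta+2}$, which proves (5). For $\Delta=0$, subtracting 1 and dividing by $Q-1$ gives $Q\ge(U-1)V-T+1$. ∎

*4) Proof of the converse in Theorem 3(b).* An optimal scalar linear scheme gives an $\mathbb F$-linear array with a seed space of dimension $V-1+T$. The seeds for which row 1 vanishes form a subspace of dimension $T$. On this subspace, any $T$ entries of rows $2,\dots,U$ that contain no full row are jointly uniform, so they determine the seed. These rows therefore form an $\mathrm{MR}(U-1,V,T)$ code. ∎

## VI. Conclusion

The optimal source key rate charges one symbol for each colluding user, but on a small alphabet the first two colluders behave very differently. With no collusion, every alphabet attains the optimal rate. With one colluder, a fixed alphabet of size $p^h>2$ attains it by linear schemes for $V^{h(p-1)+o(1)}$ servers. With $2\le T<V$ colluders, the alphabet must have about $UV$ elements. For one-bit inputs and one colluder, nonlinear keys can reduce the excess exponentially.

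Three questions remain open.

1. We have not determined the least excess of nonlinear schemes for $T=1$. Theorem 2 places this problem between matching vector families and locally decodable codes. We do not know whether the recent constructions of [18] yield selectors.
2. We do not know whether nonlinear keys can violate (3) when $\Delta=0$ and $Q>2$.
3. For $T\ge V$, Theorem 3(b) ties the field size of scalar linear schemes to that of maximally recoverable codes, but does not evaluate it.
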